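\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\subsecref}[1]{Subsection~\ref{#1}}

\title{Stochastic Gradient Descent for PCA\\ from a Worst-Case Starting Point}
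\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) is known to be near-optimal for streaming
principal component analysis if it starts from a random vector, or from one
already well aligned with a leading eigenvector. We ask what happens from a
worst-case starting point whose squared correlation with that eigenvector is
only $1/p$. The best bound we are aware of is
$\tilde{\Ocal}(b\sqrt{p/T})$, with probability $\Omega(1/p)$, where $T$ is the
number of samples and $b$ bounds their normalized squared norm. We show that
for any constant confidence level, the worst-case error is
$\tilde{\Theta}(\sqrt{b/T}+b\sqrt{p}/T)$, with no eigengap assumption and no
dependence on the dimension. Thus, up to logarithmic factors, every starting
point with $p\le T/b$ is as good as a warm start. Independence of the samples
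is essential: for bounded, conditionally unbiased noise, the rate
$\sqrt{p/T}$ cannot be improved by any constant step size. The proof rests on
a new dimension-free anti-concentration inequality for products of random
matrices.
\end{abstract}

\section{Introduction}

In principal component analysis (PCA), one seeks a unit vector $\bw$ which
nearly maximizes $\bw^\top A\bw$, where $A=\E[\bx\bx^\top]$ is the covariance
matrix of an unknown distribution on $\reals^d$. When independent samples
$\bx_1,\bx_2,\ldots$ arrive in a stream, a particularly cheap method is
stochastic gradient descent (SGD), or Oja's method \cite{oja}. It stores one
vector, multiplies it by $I+\eta\bx_t\bx_t^\top$ at step $t$, and
renormalizes.

Every eigenvector of $A$ is a stationary point of this problem, so a guarantee
must depend on the starting point $\bw_0$. Shamir \cite{shamir} measured its
quality by one number $p$, such that $\inner{\bv,\bw_0}^2\ge 1/p$ for a leading
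eigenvector $\bv$. Assuming $\norm{\bx_t}^2\le b\norm{A}$, he proved that from
any such point, the relative error after $T$ steps is
$\tilde{\Ocal}(b\sqrt{p/T})$ with probability $\Omega(1/p)$.\footnote{The
notations $\tilde{\Ocal},\tilde{\Omega},\tilde{\Theta}$ suppress constants and
powers of $\log(pT/\delta)$, where $\delta$ is the failure probability.} With
a relative eigengap $\lambda$, he obtained $\tilde{\Ocal}(b^2p/\lambda T)$. He
left open whether the low probability can be avoided, and whether the
dependence of the latter bound on $b$ and $p$ is optimal.

Later work removed the polynomial dependence on $p$ for one particular choice
of $\bw_0$, namely a uniformly random vector, for which $p\approx d$. This was
done with an eigengap in \cite{jain,hnw}, and without one in \cite{azl,gu}.
These analyses use the anti-concentration of the random initial vector, and
not just its correlation with $\bv$. They therefore do not apply to a given
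$\bw_0$, such as the solution of an earlier problem, nor in infinite
dimensions, where there is no uniformly random direction. Analyses which do
allow a start near a saddle point, such as \cite{ge,lwlz}, rely on noise which
is guaranteed to push the iterate away from it.

This raises a basic question: \emph{does SGD need its starting point to be
random, or only to have some correlation with the solution?} There is a good
reason to expect the former. With the step size needed for a $1/\sqrt{T}$
rate, the noise accumulated along $\bv$ can far exceed the initial signal
$1/\sqrt{p}$, and might steer the iterate to a saddle point and leave it
there. We show that adaptively chosen noise can indeed do this, but that
independent noise is unlikely to, provided no \emph{single} step comes close
to erasing the signal. Our results are as follows:
\begin{itemize}
\item From any starting point with parameter $p$, and with no eigengap, SGD
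with a constant step size has error
\[
\tilde{\Ocal}\left(\sqrt{\frac{b}{T}}+\frac{b\sqrt{p}}{\delta T}\right)
\]
with probability $1-\delta$. In the first term, both $p$ and $\delta$ enter
only logarithmically.
\item With an eigengap $\lambda$, the error is $\tilde{\Ocal}(b/\lambda T)$
once $T\ge\tilde{\Omega}(b/\lambda^2+b\sqrt{p}/\delta\lambda)$.
\item For constant $\delta$, the gap-free bound is tight in $b$, $p$ and $T$
up to logarithmic factors, whatever step sizes are used. The term
$b\sqrt{p}/\lambda$ above is also necessary.
\item If the samples are only conditionally unbiased, the error of SGD with
any constant step size can be $\Omega(\sqrt{p/T})$.
\end{itemize}
Replacing $b$ by $\sqrt{b}$ is a routine use of a variance bound, as in
\cite{jain,azl}. The substance is the dependence on $p$.

Our main tool is a bound on the probability that an entry of a product of
independent random matrices is very small. Concentration inequalities for
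such products \cite{hntw} do not help when the fluctuations exceed the mean.
The anti-concentration results we know of work in a fixed dimension, under
algebraic conditions on the factors \cite{tv,dkw}. We instead treat the entry
as a polynomial in the noise. We follow the strategy of Meka, Nguyen and Vu
\cite{mnv}, who derive anti-concentration from bounds on influences, and we use
a recent Fourier estimate for rational functions from \cite{greb}. The
Littlewood--Offord bounds in those papers degrade exponentially with the
degree, and require many disjoint monomials of top degree. Our polynomial has
degree $T$, its variables may have very skewed distributions, and we have no
lower bound on any of its non-constant coefficients. The new part of the
argument deals with these difficulties.

Two limitations should be noted. We do not determine the optimal logarithmic
factors. Also, the second term of our bound is linear in $1/\delta$. This is
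necessary in our anti-concentration inequality, but we do not know whether it
is necessary for SGD on i.i.d.\ data.

\section{Setting}

Vectors are written in bold, $\norm{\cdot}$ is the Euclidean or spectral norm,
and $[T]=\{1,\ldots,T\}$. We use the general formulation of \cite{shamir}. We
observe independent positive semidefinite matrices
$\tilde{A}_1,\ldots,\tilde{A}_T$ with a common mean $A\neq 0$. They need not be
identically distributed, and PCA is the case $\tilde{A}_t=\bx_t\bx_t^\top$.
The error of a unit vector $\bw$ is
\[
\err(\bw)=1-\frac{\bw^\top A\bw}{\norm{A}}.
\]
Given a unit vector $\bw_0$ and a step size $\eta>0$, the algorithm is:
\begin{itemize}
\item For $t=1,\ldots,T$, let $\bw_t=(I+\eta\tilde{A}_t)\bw_{t-1}$.
\item Output $\bw=\bw_T/\norm{\bw_T}$.
\end{itemize}
Normalizing after every step gives the same output. In the upper bounds we
scale so that $\norm{A}=1$; in general, step sizes should be divided by
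$\norm{A}$. Throughout, $p\ge 8$, $T\ge 2$, $\delta\in(0,1/2]$, and
\[
\ell=\log(pT/\delta).
\]

\section{Convergence Without an Eigengap}

\begin{theorem}\label{thm:main}
There are numerical constants $c,c'>0$ for which the following holds. Assume
that
\begin{itemize}
\item $\bw_0$ is a fixed unit vector, with $\inner{\bv,\bw_0}^2\ge 1/p$ for a
unit leading eigenvector $\bv$ of $A$.
\item $\norm{\tilde{A}_t}\le b$ almost surely, where $b\ge 1$.
\end{itemize}
For any step size
\[
0<\eta\le\eta^*:=c\min\left\{\frac{1}{\sqrt{bT\log(1/\delta)}}~,~
\frac{\delta}{\ell^{3/2}b\sqrt{p}}\right\},
\]
the output satisfies $\err(\bw)\le c'\ell\log(p)/(\eta T)$ with probability at
least $1-\delta$. For $\eta=\eta^*$, this gives
\[
\err(\bw)~\le~\frac{c'}{c}\,\ell\log(p)\left(\sqrt{\frac{b\log(1/\delta)}{T}}
+\frac{\ell^{3/2}b\sqrt{p}}{\delta T}\right).
\]
\end{theorem}

The proof is in \subsecref{subsec:main}. Whenever
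$\ell^3bp\le\delta^2T\log(1/\delta)$, the step size $\eta^*$ does not depend on
$p$, and the error is $\tilde{\Ocal}(\sqrt{b/T})$. For constant $\delta$, and
up to logarithmic factors, this covers the entire range in which the bound
$b\sqrt{p/T}$ is non-trivial. Beyond that range, SGD continues to make
progress until $p\approx(T/b)^2$.

For example, if $A$ has non-negative entries, then it has a non-negative
leading eigenvector, and the normalized all-ones vector satisfies the
assumption with $p=\max\{d,8\}$. This gives a deterministic algorithm with
error $\tilde{\Ocal}(\sqrt{b/T}+b\sqrt{d}/\delta T)$.

The theorem also has a consequence for random initialization. A uniformly
random unit vector satisfies $\inner{\bv,\bw_0}^2\ge\delta^2/d$ with
probability at least $1-\delta$, so we obtain:

\begin{corollary}
If $\bw_0$ is uniform on the unit sphere of $\reals^d$, and $\eta=\eta^*$ for
$p=d/\delta^2$, then with probability at least $1-2\delta$,
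\[
\err(\bw)\le\tilde{\Ocal}\left(\sqrt{\frac{b}{T}}+\frac{b\sqrt{d}}{\delta^2T}\right).
\]
\end{corollary}

In the gap-free analyses of the unmodified algorithm in \cite{azl,gu}, there is
no $\sqrt{d}$ term, but the leading term is polynomial in $1/\delta$.
Logarithmic dependence is obtained in \cite{gu} by aggregating several runs.

Since \thmref{thm:main} is dimension-free, it extends directly to $k$
components.

\begin{corollary}
Let $\tilde{A}_t=\bx_t\bx_t^\top$. Let the orthonormal columns of $V$ be $k$
leading eigenvectors of $A$, let $s$ be the sum of their eigenvalues, and
assume $\norm{\bx_t}^2\le bs$. Let $W_0\in\reals^{d\times k}$ have orthonormal
columns, with $\det(V^\top W_0)^2\ge 1/p$, and set
$W_t=(I+\frac{\eta}{s}\bx_t\bx_t^\top)W_{t-1}$. If $W$ is an orthonormal basis
of the range of $W_T$, then the guarantee of \thmref{thm:main} holds for
$1-\mathrm{Tr}(W^\top AW)/s$.
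\end{corollary}
\begin{proof}
For symmetric $X$, let $X^{[k]}$ act on the exterior power $\wedge^k\reals^d$
by sending $\bu_1\wedge\cdots\wedge\bu_k$ to
$\sum_i\bu_1\wedge\cdots\wedge X\bu_i\wedge\cdots\wedge\bu_k$. It is linear in
$X$, its eigenvalues are the sums of $k$ eigenvalues of $X$, and
$\wedge^k(I+X)=I+X^{[k]}$ when $X$ has rank one. So the wedge product of the
columns of $W_t$ follows SGD on the matrices $\tilde{A}_t^{[k]}/s$. Its initial
correlation with a leading eigenvector of $A^{[k]}$ is $\det(V^\top W_0)$, and
its final Rayleigh quotient is $\mathrm{Tr}(W^\top AW)/s$. Now apply
\thmref{thm:main}.
\end{proof}

The main ingredient in \thmref{thm:main} is the following inequality, proved in
\subsecref{subsec:ball}. It needs no symmetry, density or irreducibility
assumptions.

\begin{theorem}\label{thm:ball}
There are numerical constants $c,c'>0$ for which the following holds. Let
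$D_1,\ldots,D_T$ be fixed square matrices with $\norm{D_t}\le 1$. Let
$Z_1,\ldots,Z_T$ be independent zero-mean random matrices, with
$\norm{Z_t}\le a$ almost surely and $\sum_t\norm{\E[Z_t^\top Z_t]}\le\tau$. For
fixed unit vectors $\bv,\bw_0$, let
\[
f=\bv^\top(D_T+Z_T)\cdots(D_1+Z_1)\bw_0,
\]
and suppose that $\E[f^2]\ge 1/p$. If $\tau\le c/\log(1/\delta)$ and
$a\le c\delta/(\ell^{3/2}\sqrt{p})$, then
\[
\Pr\left(|f|\le\exp(-c'\ell\log p)\right)\le\delta.
\]
\end{theorem}

Chebyshev's inequality would need the \emph{total} noise $\sqrt{\tau}$ to be
below $|\E[f]|$. Here, only the noise $a$ of a single factor is compared with
$1/\sqrt{p}$. That condition is optimal up to the factor $\ell^{3/2}$. To see
this, take $D_t=I$, $\bv=\be_1$, $\bw_0=\be_2$ and
$Z_t=\pm a(\be_1\be_2^\top+\be_2\be_1^\top)$ with uniform signs, where
$a^2T=1/p$ and $T$ is even. Then $\E[f^2]\ge 1/p$, and $f=0$ whenever the signs
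sum to zero, which has probability $\Theta(a\sqrt{p})$.

\section{Convergence with an Eigengap}

With a gap, the same analysis gives a faster rate.

\begin{theorem}\label{thm:gap}
There are numerical constants $c_1,c_2>0$ for which the following holds. In
addition to the two assumptions of \thmref{thm:main}, suppose that the two
largest eigenvalues of $A$ differ by at least $\lambda>0$. Let
$\eta=c_1\ell\log(p)/(\lambda T)$, and suppose that $\eta\le\eta^*$. Then with
probability at least $1-\delta$,
\[
\err(\bw)~\le~c_2\,\ell\log(p)\log(T)\log(1/\delta)\,\frac{b}{\lambda T}.
\]
\end{theorem}

The proof is in \subsecref{subsec:gap}. The requirement $\eta\le\eta^*$ amounts
to $T\ge\tilde{\Omega}(b/\lambda^2+b\sqrt{p}/\delta\lambda)$. In comparison,
Theorem~2 of \cite{shamir} needs $T\ge\tilde{\Omega}(b^2p/\lambda^2)$, and gives
error $\tilde{\Ocal}(b^2p/\lambda T)$ with probability $\Omega(1/p)$. Up to
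logarithms, a poor start thus only delays convergence, after which the rate is
the one known for random initialization \cite{jain,azl}.

\section{Lower Bounds}

Both terms of \thmref{thm:main} are necessary, already for PCA in the plane.

\begin{theorem}\label{thm:lower}
Let $b\ge 3$. Call a distribution of $\bx\in\reals^2$, together with a unit
vector $\bw_0$, an \emph{instance} if $\norm{\bx}^2\le b\norm{A}$ and
$\inner{\bv,\bw_0}^2\ge 1/p$. Consider $T$ i.i.d.\ samples.
\begin{enumerate}
\item For any $0<\lambda\le\min\{\frac12,\frac{b\sqrt{p}}{60T}\}$, there is an
instance with eigengap at least $\lambda\norm{A}$ on which, with probability at
least $9/10$, SGD has error at least $\lambda$ for every sequence of
non-negative step sizes.
\item For any algorithm, there is an instance on which its error is at least
$\frac16\min\{1,\sqrt{b/T}\}$ with probability at least $1/3$.
\end{enumerate}
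\end{theorem}

The first part hides the correlation $\inner{\bv,\bw_0}$ in a data point too
rare to be sampled. It uses the observation that axis-aligned data cannot move
SGD off an axis \cite{bdf}. The second part is a standard two-point bound (see
\cite{azl,gu} for related statements), included for completeness.

Many analyses of SGD use only that each stochastic gradient is bounded and
unbiased given the past. No such analysis can prove \thmref{thm:main}:

\begin{theorem}\label{thm:adaptive}
For any $p,T$ and $\eta>0$, there are a $2\times 2$ matrix $A$ of norm $1$, a
unit vector $\bw_0$ with $\inner{\bv,\bw_0}^2=1/p$, and random positive
semidefinite matrices with $\norm{\tilde{A}_t}\le 2$ and
$\E[\tilde{A}_t\mid\tilde{A}_1,\ldots,\tilde{A}_{t-1}]=A$, such that SGD with
step size $\eta$ has error at least $\frac{1}{400}\min\{1,\sqrt{p/T}\}$ with
probability at least $2/5$.
\end{theorem}

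For instance, at $p=T$ the error is $\tilde{\Ocal}(1/\sqrt{T})$ for independent
samples, but can be $\Omega(1)$ for adaptive ones. Both theorems are proved in
\subsecref{subsec:lower}.

\section{Proofs}

Below, $C$ denotes numerical constants which may change between occurrences.
They do not depend on the constant $c$ of the theorem being proved, which is
taken sufficiently small.

\subsection{Proof of \thmref{thm:main}}\label{subsec:main}

Define
\[
\gamma=\frac{\eta}{1+\eta},\quad H=I-A,\quad D=I-\gamma H,\quad
Z_t=\gamma(\tilde{A}_t-A),\quad \by_t=\frac{\bw_t}{(1+\eta)^t}.
\]
Then $\by_t=(D+Z_t)\by_{t-1}\neq 0$, and
$\err(\bw)=\by_T^\top H\by_T/\norm{\by_T}^2$. Since $\tilde{A}_t$ and $A$ lie
between $0$ and $bI$, we have $\norm{Z_t}\le a:=\gamma b$. Since
$\E[\tilde{A}_t^2]\preceq bA$, we have $\norm{\E[Z_t^2]}\le\gamma^2b$, and we set
$\tau=\gamma^2bT$. The assumption $\eta\le\eta^*$ gives
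\begin{equation}\label{eq:small}
\frac{\eta}{2}\le\gamma\le a\le\frac14,\qquad
\tau\log(1/\delta)\le c^2,\qquad a\log(1/\delta)\le c.
\end{equation}

As $D\bv=\bv$, we have $\E[\bv^\top\by_T]=\inner{\bv,\bw_0}$, and so
$\E[(\bv^\top\by_T)^2]\ge 1/p$. By \thmref{thm:ball}, applied with $\delta/2$,
there is a numerical constant $c_0\ge 1$ such that
\begin{equation}\label{eq:alive}
\Pr\left(\norm{\by_T}\le e^{-\Lambda}\right)\le\frac{\delta}{2},
\qquad\text{where}\quad\Lambda=c_0\ell\log p.
\end{equation}

This bound is very weak, but it suffices. While the iterate has substantial
mass on small eigenvalues of $A$, its norm decays exponentially. By
\eqref{eq:alive} this cannot last long, so at some time most of the mass is on
large eigenvalues. We then show that it stays there, and that the last steps
damp what remains.

We use the Bernstein inequality for vector martingales, which follows from
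\cite[Theorem 3.4]{pinelis}. Let $M_t$ be a martingale in Euclidean space with
$M_0=0$. Suppose that almost surely, its increments have norm at most $\alpha$,
and their conditional second moments sum to at most $s^2$. Then with
probability at least $1-\delta/10$,
\begin{equation}\label{eq:bernstein}
\max_t\norm{M_t}\le C\left(s\sqrt{\log(1/\delta)}+\alpha\log(1/\delta)\right).
\end{equation}
We also note that for $i\ge 1$,
\begin{equation}\label{eq:damp}
\norm{HD^{2i}}\le\max_{x\ge 0}xe^{-2\gamma ix}\le\frac{1}{\gamma i}.
\end{equation}

\begin{lemma}\label{lem:last}
Let $\kappa\in(0,1]$ satisfy $\gamma\kappa T\ge 32\Lambda$, and let $P$ project
onto the eigenspaces of $H$ with eigenvalues smaller than $\kappa$. Let
$1\le n\le T/2$ be an integer such that $\norm{D^nP\by}\ge\frac12\norm{P\by}$
for all $\by$. Then with probability at least $1-\delta$,
\[
\err(\bw)\le 32\norm{HD^{2n}}+C\gamma b\log(T)\log(1/\delta).
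\]
\end{lemma}
\begin{proof}
Let $\phi(\by)=\norm{P\by}^2/\norm{\by}^2$, and let $\E_{t-1}$ denote
expectation given $Z_1,\ldots,Z_{t-1}$. Besides the event in \eqref{eq:alive},
we will exclude five events of probability at most $\delta/10$ each.

\emph{Reaching the top of the spectrum.} Let $t_0$ be the first $t\ge 0$ with
$\phi(\by_t)\ge 3/4$, or $\infty$ if there is none. We always have
\[
\E_{t-1}\norm{\by_t}^2\le\norm{D\by_{t-1}}^2+\gamma^2b\norm{\by_{t-1}}^2,
\]
and $\phi(\by)<3/4$ implies
$\norm{D\by}^2\le(1-\gamma\kappa/4)\norm{\by}^2$. Using this in the first $T-n$
steps, and $\norm{D}\le 1$ in the others,
\[
\E\left[\norm{\by_T}^2\mathbf{1}\{t_0>T-n\}\right]
\le\exp\left(\tau-\frac{\gamma\kappa(T-n)}{4}\right)\le e^{1-4\Lambda}.
\]
By Markov's inequality, the event that both $t_0>T-n$ and
$\norm{\by_T}>e^{-\Lambda}$ has probability at most
$e^{1-2\Lambda}\le\delta/10$. We may therefore assume that $t_0\le T-n$.

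\emph{Staying there.} Let $\Psi(\by)$ be either $-\phi(\by)$ or
$\log\norm{\by}$. In both cases $\Psi(D\by)\le\Psi(\by)$. For $-\phi$, this is
because the eigenvalues of $D$ are at least $1-\gamma\kappa$ on the range of
$P$, and lie in $[0,1-\gamma\kappa]$ on its complement. Direct differentiation
gives $\norm{\nabla\Psi(\by)}\le C/\norm{\by}$ and
$\norm{\nabla^2\Psi(\by)}\le C/\norm{\by}^2$.

Let $\zeta_t=\Psi(\by_t)-\Psi(D\by_{t-1})$, so that
$\Psi(\by_t)-\Psi(\by_{t-1})\le\zeta_t$. By \eqref{eq:small}, all points on the
segment from $D\by_{t-1}$ to $\by_t$ have norm at least
$\norm{\by_{t-1}}/2$. Taylor's theorem and $\E[Z_t]=0$ then yield
\[
|\zeta_t|\le Ca,\qquad\E_{t-1}[\zeta_t^2]\le C\gamma^2b,\qquad
|\E_{t-1}[\zeta_t]|\le C\gamma^2b.
\]
By \eqref{eq:bernstein} and \eqref{eq:small}, except with probability
$\delta/10$, all partial sums of the $\zeta_t$ have absolute value at most
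\[
C\left(\tau+\sqrt{\tau\log(1/\delta)}+a\log(1/\delta)\right)\le\frac18.
\]
In that case $\Psi(\by_t)\le\Psi(\by_s)+1/4$ for all $s\le t$. Writing
$\bz=\by_{T-n}$, the two choices of $\Psi$ give
\begin{equation}\label{eq:stay}
\phi(\bz)\ge\frac12,\qquad\norm{\by_t}\le 2\norm{\bz}\quad\text{for all }t\ge T-n.
\end{equation}

\emph{The last $n$ steps.} When \eqref{eq:stay} holds, $\by_T=D^n\bz+\bu$,
where
\[
\bu=\sum_{t=T-n+1}^{T}D^{T-t}Z_t\by_{t-1}\mathbf{1}\{\norm{\by_{t-1}}\le 2\norm{\bz}\}.
\]
Condition on the first $T-n$ steps. For $M\in\{I,H\}$, the vector
$M^{1/2}\bu/\norm{\bz}$ is a sum of martingale differences of norm at most
$2a$. Their conditional second moments sum to at most
$4\gamma^2b\sum_{i=0}^{n-1}\norm{MD^{2i}}$. This is at most $4\tau$ for $M=I$,
and at most $C\gamma b\log T$ for $M=H$, by \eqref{eq:damp}. Two more
applications of \eqref{eq:bernstein}, together with \eqref{eq:small}, give
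\[
\norm{\bu}\le\frac{\norm{\bz}}{10},\qquad
\bu^\top H\bu\le C\gamma b\log(T)\log(1/\delta)\norm{\bz}^2.
\]
For the second bound we used $a^2\log^2(1/\delta)\le\gamma b\log(1/\delta)$.
Since $\norm{D^n\bz}\ge\norm{D^nP\bz}\ge\norm{\bz}/\sqrt{8}$, we get
$\norm{\by_T}\ge\norm{\bz}/4$. The lemma now follows from
$\by_T^\top H\by_T\le 2\norm{HD^{2n}}\norm{\bz}^2+2\bu^\top H\bu$.
\end{proof}

To prove the theorem, take $\kappa=32\Lambda/(\gamma T)$. If $\kappa>1$, the
claim follows from $\err(\bw)\le 1$. Otherwise, let
$n=\lfloor 1/(2\gamma\kappa)\rfloor$. Then $1\le 1/(4\gamma\kappa)\le n\le T/2$
and $(1-\gamma\kappa)^n\ge 1/2$, so \lemref{lem:last} applies. By
\eqref{eq:damp}, $\norm{HD^{2n}}\le 4\kappa$, and by \eqref{eq:small},
\[
\gamma b\log(T)\log(1/\delta)=\frac{\tau\log(1/\delta)\log T}{\gamma T}\le\kappa.
\]
Hence $\err(\bw)\le C\kappa\le C\ell\log(p)/(\eta T)$, as required.

\subsection{Proof of \thmref{thm:ball}}\label{subsec:ball}

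We expand $f$ as a polynomial in the noise, and select a degree $j$ which
dominates the higher ones in a suitable weighted sense. At a typical point,
the discrete derivatives of order $j$ are then close, in aggregate, to the
degree-$j$ terms. So if $f$ is tiny at a typical point, there are many ways to
make it larger by resampling $j$ of the matrices. Because no single matrix
matters much, these ways are spread over many indices. But a low-degree
polynomial rarely leaves a neighborhood of zero under such spread-out
changes.

The last assertion comes from the following lemma. It is a special case of
Lemma~2.1 in Grebennikov's note \cite{greb}, where the argument is attributed
to GPT-6 Pro. We reproduce its short proof. For a function $G$ on
$\{\pm1\}^T$, write $\xi^S=\prod_{t\in S}\xi_t$ and
$\hat{G}(S)=\E[G(\xi)\xi^S]$, with $\xi$ uniform.

\begin{lemma}\label{lem:rational}
If $Q$ is a real polynomial of degree at most $m$ on $\{\pm1\}^T$, and
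$G=1/(1+Q^2)$, then $\sum_S\sqrt{|S|}\,\hat{G}(S)^2\le 8m$.
\end{lemma}
\begin{proof}
Let $\Pi_i$ be the orthogonal projection onto polynomials of degree at most
$i$, and let $N_i$ be its rank, with $N_i=0$ for $i<0$. Regard $G$ as a
multiplication operator. The operator $(I-\Pi_i)G\Pi_i$ has norm at most $1$.
It annihilates $(1+Q^2)R$ whenever $\deg R\le i-2m$, and these functions form a
subspace of dimension $N_{i-2m}$ in the range of $\Pi_i$. So its rank, and hence
its squared Frobenius norm, is at most $N_i-N_{i-2m}$. The entry of $G$ in row
$\xi^{U\triangle S}$ and column $\xi^U$ is $\hat{G}(S)$. Summing over
$i=0,\ldots,T$ gives
\[
\sum_S\hat{G}(S)^2\sum_{U\subseteq[T]}\max\{|U\triangle S|-|U|,0\}\le 2m\cdot 2^T.
\]
For uniform $U$, the variable $X=|U\triangle S|-|U|$ is a sum of $|S|$
independent signs. From $\E[X^2]=|S|$, $\E[X^4]\le 3|S|^2$ and H\"older's
inequality, we get $\E|X|\ge\sqrt{|S|/3}$. Thus
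$\E[\max\{X,0\}]\ge\sqrt{|S|}/4$.
\end{proof}

We also need a moment bound. It uses standard symmetrization
\cite[Chapter 10]{odonnell}, and is in the spirit of hypercontractivity for
global functions \cite{kllm}. Write $Z=(Z_t)_{t\in[T]}$ and
$Z_U=(Z_t)_{t\in U}$.

\begin{lemma}\label{lem:moment}
Let $h=\sum_{|K|\le m}h_K(Z_K)$ take values in a Hilbert space, where each
$h_K$ is linear in each of its arguments. Let $q\ge 1$ be an integer. Suppose
that for every $U\subseteq[T]$ with $|U|\le qm$, almost surely
\[
\sum_K(8q)^{|K|}\E\left[\norm{h_K}^2\mid Z_U\right]\le\mu.
\]
Then $\E\norm{h}^{2q}\le\mu^q$.
\end{lemma}
\begin{proof}
If $\varphi$ is convex, $Y$ has mean zero, $Y'$ is an independent copy and
$\epsilon$ is a uniform sign, then
$\E\varphi(Y)\le\E\varphi(\epsilon(Y-Y'))\le\E\varphi(2\epsilon Y)$. Applying
this to one $Z_t$ at a time,
\[
\E\norm{h}^{2q}\le\E\Big\|\sum_K2^{|K|}\xi^Kh_K\Big\|^{2q}.
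\]
Bonami's inequality \cite[Chapter 9]{odonnell} states that
$\E|\sum_K\xi^Kx_K|^{2q}\le(\sum_K(2q-1)^{|K|}|x_K|^2)^q$ for scalars $x_K$. It
extends to Hilbert spaces coordinatewise, by the triangle inequality in $L^q$.
Hence $\E\norm{h}^{2q}\le\E(\sum_KX_K)^q$, where
$X_K=(8q)^{|K|}\norm{h_K}^2$. For $0\le i<q$, conditioning on the variables
indexed by $K_1\cup\cdots\cup K_i$ gives
\[
\E\Big[X_{K_1}\cdots X_{K_i}\sum_KX_K\Big]\le\mu\,\E[X_{K_1}\cdots X_{K_i}].
\]
Summing over $K_1,\ldots,K_i$ and using induction on $i$ completes the proof.
\end{proof}

\paragraph{Choosing a degree.}
Write $f(Z)=\sum_{S\subseteq[T]}f_S(Z_S)$, where $f_S$ is obtained by choosing
$Z_t$ from the factors with $t\in S$, and $D_t$ from the others. Each $f_S$ is
linear in each argument, and distinct terms are orthogonal. Let
$\tau_t=\norm{\E[Z_t^\top Z_t]}$. Bounding the effect of each factor on the
squared norm of a vector, we get for all $I\subseteq S$ that
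\begin{equation}\label{eq:cond}
\E[f_S^2\mid Z_I]\le a^{2|I|}\prod_{t\in S\setminus I}\tau_t.
\end{equation}
In particular, $V_i:=\sum_{|S|=i}\E[f_S^2]\le\tau^i/i!$. Set
\[
q=\lceil\log(4/\delta)\rceil,\qquad\theta=\frac{1}{400q},
\]
and note that $\tau\le\theta/128$ if $c$ is small enough. Let
$j\in\{0,\ldots,T\}$ maximize $j!V_j/\theta^j$. Since
$\sum_iV_i=\E[f^2]\ge 1/p$ and $e^\theta\le 2$, the maximum is at least
$1/(2p)$. It is also at most $(\tau/\theta)^j\le 128^{-j}$. Together with
maximality, this gives
\begin{equation}\label{eq:level}
j\le\log p,\qquad V_j\ge\frac{\theta^j}{2p\,j!},\qquad
\binom{j+i}{j}\frac{V_{j+i}}{V_j}\le\frac{\theta^i}{i!}\quad\text{for all }i\ge 1.
\end{equation}
Next, define
\[
\rho^2=\frac{1}{64p}\left(\frac{\theta}{2T}\right)^j,\qquad
m=\left\lceil\log\frac{16}{\delta\rho^2}\right\rceil,\qquad
F=\sum_{|S|\le m}f_S.
\]
Then $j\le m\le C(j+1)\ell$ and $\log(2/\rho)\le C\ell\log p$. Moreover,
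$\E(f-F)^2=\sum_{i>m}V_i\le e^{-m}$, so
$\Pr(|f-F|\ge\rho/2)\le\delta/4$. It therefore suffices to show that
\begin{equation}\label{eq:goal}
\Pr(|F(Z)|\le\rho)\le\frac{\delta}{2}.
\end{equation}

\paragraph{Discrete derivatives.}
Let $Z',Z''$ be independent copies of $Z$, and let
$B_t=(Z_t'-Z_t'')/\sqrt{2}$. The entries of $B_t$ have mean zero and the same
covariances as those of $Z_t$. So replacing some of the arguments of $f_S$ by
the corresponding $B_t$ does not change $\E[f_S^2]$. The bound in
\eqref{eq:cond} also remains valid, with $2a^2$ in place of $a^2$ for each
$B_t$ on which we condition.

From now on, $J$ and $J'$ range over subsets of $[T]$ of size $j$. For
$I\subseteq J$, let $Z^{J,I}$ be the sequence which agrees with $Z'$ on $I$,
with $Z''$ on $J\setminus I$, and with $Z$ outside $J$. Define
\[
\Delta_J=2^{-j/2}\sum_{I\subseteq J}(-1)^{|J\setminus I|}F(Z^{J,I})
=\sum_{K:\,K\cap J=\emptyset,\ |K|\le m-j}f_{J\cup K}(B_J,Z_K).
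\]
The second equality holds by multilinearity, as the alternating sum cancels
every $f_S$ with $J\not\subseteq S$. Also define
\[
\omega_J=\frac{f_J(B_J)^2}{V_j},\qquad g=\frac{1}{1+F^2/\rho^2},
\]
\[
\Ecal=\frac{1}{V_j}\sum_J\left(\Delta_J-f_J(B_J)\right)^2,\qquad
\Scal=\sum_J\omega_J\sum_{I\subseteq J}\left(g(Z)-g(Z^{J,I})\right)^2.
\]
The weights $\omega_J$ are independent of $Z$, and $\sum_J\E[\omega_J]=1$.

Call $J$ \emph{flat} if $|F(Z^{J,I})|\le 2\rho$ for all $I\subseteq J$. A flat
set has $\Delta_J^2\le 2^{j+2}\rho^2$. By \eqref{eq:level} and the choice of
$\rho$, the total weight of flat sets is at most
\[
\frac{2}{V_j}\binom{T}{j}2^{j+2}\rho^2+2\Ecal\le\frac14+2\Ecal.
\]
Now suppose that $|F(Z)|\le\rho$, so that $g(Z)\ge 1/2$. Every non-flat $J$ has
a subset $I$ with $g(Z^{J,I})\le 1/5$. Since $(3/10)^2\ge 1/12$, the non-flat
sets have total weight at most $12\Scal$. Adding the two bounds and averaging
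over $Z',Z''$, we see that $|F(Z)|\le\rho$ implies
\[
1\le\frac14+2\E[\Ecal\mid Z]+12\E[\Scal\mid Z].
\]
By Markov's inequality,
\begin{equation}\label{eq:split}
\Pr(|F(Z)|\le\rho)\le\Pr\left(\E[\Ecal\mid Z]\ge\frac18\right)+24\,\E[\Scal].
\end{equation}
We show that each term on the right is at most $\delta/4$.

\paragraph{The first term.}
Consider the Hilbert space of square-integrable functions of $B$, whose values
are vectors indexed by $J$. For $1\le|K|\le m-j$, let $h_K(Z_K)$ be the element
whose $J$-th coordinate is $V_j^{-1/2}f_{J\cup K}(B_J,Z_K)$ if
$J\cap K=\emptyset$, and zero otherwise. With $h=\sum_Kh_K$, we have
$\E[\Ecal\mid Z]=\norm{h}^2$. By \eqref{eq:level},
\[
\sum_{|K|=i}\E\norm{h_K}^2\le\binom{j+i}{j}\frac{V_{j+i}}{V_j}\le\frac{\theta^i}{i!}.
\]
If $K\cap U=I$, then \eqref{eq:cond}, \eqref{eq:level} and $\tau\le\theta$ give
\[
\E\left[\norm{h_K}^2\mid Z_U\right]
\le\frac{\tau^j}{j!V_j}\,a^{2|I|}\prod_{t\in K\setminus I}\tau_t
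\le 2p\,a^{2|I|}\prod_{t\in K\setminus I}\tau_t.
\]
Let $|U|\le qm$. Using the first bound for the sets $K$ disjoint from $U$, and
the second for the rest,
\[
\sum_K(8q)^{|K|}\E\left[\norm{h_K}^2\mid Z_U\right]
\le\left(e^{8q\theta}-1\right)+2p\,e^{8q\tau}\left((1+8qa^2)^{qm}-1\right).
\]
The first summand equals $e^{0.02}-1<0.021$. Since $m\le C\ell^2$ and
$\delta q\le C$, the assumption on $a$ gives $pa^2q^2m\le Cc^2$, so the second
summand is at most $0.02$. Thus \lemref{lem:moment} applies with $\mu=1/(8e)$,
and
\[
\Pr\left(\norm{h}^2\ge 1/8\right)\le e^{-q}\le\delta/4.
\]

\paragraph{The second term.}
If $j=0$ then $\Scal=0$, so assume $j\ge 1$. Exchanging $Z_t'$ and $Z_t''$
changes neither the joint distribution nor any $\omega_J$. Therefore,
\[
\E[\Scal]=2^j\,\E\sum_J\omega_J\left(g(Z)-g(Z^{J,J})\right)^2.
\]
Now draw uniform signs $\xi\in\{\pm1\}^T$, and exchange $Z_t$ with $Z_t'$
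whenever $\xi_t=-1$. This also preserves the joint distribution. Condition on
the original $Z,Z',Z''$. After the exchange, the first sequence has entries
\[
\frac{Z_t+Z_t'}{2}+\xi_t\frac{Z_t-Z_t'}{2}.
\]
So $F(Z)$ becomes a polynomial of degree at most $m$ in $\xi$, and $g(Z)$
becomes a function $G(\xi)$ as in \lemref{lem:rational}. Likewise,
$g(Z^{J,J})$ becomes $G(\xi^{\oplus J})$, where $\xi^{\oplus J}$ is $\xi$ with
the signs in $J$ reversed. By Parseval's identity,
\[
\E_\xi\left(G(\xi)-G(\xi^{\oplus J})\right)^2\le 4\sum_S|S\cap J|\,\hat{G}(S)^2.
\]
The weight $\omega_J$ becomes a non-negative function of only $j$ signs, so it
is at most $2^j\E_\xi[\omega_J]$. Let $\br\in\reals^T$ have coordinates
$r_t=\sum_{J\ni t}\omega_J$. By Cauchy--Schwarz and \lemref{lem:rational},
\[
\E_\xi\sum_J\omega_J\left(G(\xi)-G(\xi^{\oplus J})\right)^2
\le 2^{j+2}\sum_S\hat{G}(S)^2\sum_{t\in S}\E_\xi[r_t]
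\le 32\cdot 2^jm\,\norm{\E_\xi[\br]}.
\]
Removing the conditioning and using Jensen's inequality,
\begin{equation}\label{eq:S}
\E[\Scal]\le 32\cdot 4^jm\sqrt{\E\norm{\br}^2}.
\end{equation}

It remains to show that the weights are spread out enough to absorb the factor
$4^j$. We have
$\E\norm{\br}^2=\sum_{J,J'}|J\cap J'|\,\E[\omega_J\omega_{J'}]$. Fix $J$,
condition on $B_J$, apply \eqref{eq:cond} to $f_{J'}$, and group the sets $J'$
by $i=|J\cap J'|$. Since $\sum_J\E[\omega_J]=1$, this gives
\begin{align*}
\E\norm{\br}^2&\le\frac{1}{V_j}\sum_{i=1}^{j}i\binom{j}{i}(2a^2)^i\frac{\tau^{j-i}}{(j-i)!}\\
&\le\frac{2p}{\theta^j}\sum_{i=1}^{j}i\binom{j}{i}(2a^2j)^i\tau^{j-i}
=\frac{4pa^2j^2}{\theta}\left(\frac{\tau+2a^2j}{\theta}\right)^{j-1},
\end{align*}
where we used \eqref{eq:level} and $j!/(j-i)!\le j^i$. We have
$\tau\le\theta/128$, and $2a^2j\le 2c^2\delta^2\le\theta/128$. Hence
$\sqrt{\E\norm{\br}^2}\le 16j\,8^{-j}a\sqrt{p/\theta}$. Substituting into
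\eqref{eq:S}, and recalling that $m\le C(j+1)\ell$ and $1/\theta\le C\ell$,
\[
\E[\Scal]\le C\,j(j+1)2^{-j}\,\ell^{3/2}a\sqrt{p}\le Cc\delta.
\]
For small enough $c$, we get $24\,\E[\Scal]\le\delta/4$. By \eqref{eq:split},
this proves \eqref{eq:goal}, and with it the theorem.

\subsection{Proof of \thmref{thm:gap}}\label{subsec:gap}

We keep the notation of \subsecref{subsec:main}, and take $c_1=64c_0$, so that
$\gamma\lambda T\ge 32\Lambda$. Apply \lemref{lem:last} with $\kappa=\lambda$
and $n=\lfloor T/2\rfloor\ge T/3$. The gap assumption gives $P=\bv\bv^\top$, so
$D^nP=P$ and the conditions of the lemma hold. All non-zero eigenvalues of $H$
lie in $[\lambda,1]$, hence
\[
\norm{HD^{2n}}\le e^{-2\gamma\lambda n}\le e^{-\Lambda}\le\frac1T\le\eta.
\]
Thus $\err(\bw)\le C\eta b\log(T)\log(1/\delta)$ with probability at least
$1-\delta$. Substituting the value of $\eta$ completes the proof.

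\subsection{Proofs of \thmref{thm:lower} and \thmref{thm:adaptive}}\label{subsec:lower}

\begin{proof}[Proof of \thmref{thm:lower}]
For the first part, let $\beta=\lambda\sqrt{8/p}\le\lambda$ and
$\epsilon=2\beta/b\le 1/(10T)$. With probability $\epsilon$, let
$\bx=\sqrt{b/2}\,(\be_1+\be_2)$. Otherwise, let $\bx$ be
$\sqrt{2/(1-\epsilon)}\,\be_1$ or $\sqrt{2(1-2\lambda)/(1-\epsilon)}\,\be_2$,
with equal probabilities. Then $\norm{\bx}^2\le b$, and
\[
A=\begin{pmatrix}1+\beta&\beta\\ \beta&1-2\lambda+\beta\end{pmatrix},
\qquad 1\le\norm{A}\le 2.
\]
The eigenvalues differ by $2\sqrt{\lambda^2+\beta^2}\ge\lambda\norm{A}$. The
leading eigenvector is $(\cos\alpha,\sin\alpha)$, where
$\tan(2\alpha)=\beta/\lambda=\sqrt{8/p}$. For $\bw_0=\be_2$, we get
\[
\inner{\bv,\bw_0}^2\ge\frac{\sin^2(2\alpha)}{4}=\frac{2}{p+8}\ge\frac1p.
\]
With probability at least $9/10$, the first point is never sampled. In that
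case all updates are diagonal, and SGD returns $\be_2$ whatever the step sizes.
Its error is at least $(A_{11}-A_{22})/\norm{A}\ge\lambda$.

For the second part, let $\lambda=\frac13\min\{1,\sqrt{b/T}\}$ and
$\bw_0=(\be_1+\be_2)/\sqrt{2}$. In the first instance, $\bx$ is
$\sqrt{b}\,\be_1$ with probability $1/b$, is $\sqrt{b}\,\be_2$ with probability
$(1-\lambda)/b$, and is zero otherwise. The second instance exchanges the
coordinates. A unit vector $\bw$ has errors $\lambda w_2^2$ and $\lambda w_1^2$
on the two instances, and these sum to $\lambda$. The Kullback--Leibler
divergence per sample is
$\frac{\lambda}{b}\log\frac{1}{1-\lambda}\le 2\lambda^2/b$. By Pinsker's
inequality, the total variation distance for $T$ samples is at most
$\lambda\sqrt{T/b}\le 1/3$. So on one of the instances, the error is at least
$\lambda/2$ with probability at least $1/3$.
\end{proof}

\begin{proof}[Proof of \thmref{thm:adaptive}]
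Let $\lambda=\frac{1}{200}\min\{1,\sqrt{p/T}\}$,
$A=\mathrm{diag}(1,1-\lambda)$ and $\gamma=\eta/(1+\eta)$. Write
$\bw_t/(1+\eta)^t=(X_t,Y_t)$, where $X_0=1/\sqrt{p}$ and $Y_0=\sqrt{1-1/p}$.

If $\gamma\lambda T\le 1/2$, take $\tilde{A}_t=A$ for all $t$. Then $X_T=X_0$
and $Y_T\ge Y_0/2\ge X_0$, so the error is at least $\lambda/2$.

Otherwise, let $n=\lfloor 1/(2\gamma\lambda)\rfloor$, so that
$1/(4\gamma\lambda)\le n<T$, and let $k=\lceil 15X_0/\gamma\rceil$. As long as
$t\le n$ and $0<X_{t-1}<2X_0$, take
\[
\tilde{A}_t=A+\frac{\xi_tX_0}{k\gamma Y_{t-1}}
\begin{pmatrix}0&1\\1&-X_{t-1}/Y_{t-1}\end{pmatrix},
\]
with a fresh uniform sign $\xi_t$. Afterwards, take $\tilde{A}_t=A$. Then
$Y_t=(1-\gamma\lambda)^tY_0$ for all $t$, and $X_t=X_{t-1}+\xi_tX_0/k$ until the
noise stops. During that period, $Y_{t-1}\ge 2/5$ and $X_{t-1}/Y_{t-1}\le 2$,
so $\norm{\tilde{A}_t-A}\le\frac16\cdot 3=\frac12$. Hence $\tilde{A}_t$ is
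positive semidefinite and has norm at most $2$.

The sequence $X_t$ is a simple random walk, starting $k$ steps away from each
of $0$ and $2X_0$. Without the time limit, its expected time to reach one of
them would be $k^2$. Since $1/\gamma<2\lambda T$, the probability that it
reaches neither within $n$ steps is at most
\[
\frac{k^2}{n}\le 4\gamma\lambda\left(2+\frac{450}{p\gamma^2}\right)
\le 8\lambda+\frac{3600\lambda^2T}{p}\le 0.13.
\]
By symmetry, it stops at $0$ with probability at least $2/5$. In that case the
output is $\be_2$, whose error is $\lambda$.
\end{proof}

\end{document}
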